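# A SHORT PROOF OF THE ROBBINS–MONRO THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Robbins and Monro proved that their approximations $x_n$ converge in quadratic mean to the root $\theta$ of $M(x)=\alpha$ when the responses are uniformly bounded, their mean $M$ is nondecreasing with $M'(\theta)>0$, and the steps are "of type $1/n$." We obtain this theorem by iterating one inequality, which comes from expanding a square. The proof needs only that the steps have divergent sum and summable squares, that the responses have bounded second moments, and that $M(x)-\alpha$ has the sign of $x-\theta$ and is bounded away from zero outside each neighborhood of $\theta$.

**2. Introduction.** An experiment performed at level $x$ yields a response with distribution function $H(y\mid x)$, measurable in $x$, and with mean $M(x)$. Given constants $\alpha$ and $x_1$ and positive steps $a_n$, the procedure of H. Robbins and S. Monro (*Ann. Math. Statist.* 22 (1951), 400–407) is

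$$x_{n+1}=x_n-a_n(y_n-\alpha),\qquad \Pr[y_n\le y\mid x_n]=H(y\mid x_n). \tag{1}$$

If $M$ crosses the value $\alpha$ at $\theta$, one wants to show that

$$b_n=E(x_n-\theta)^2\longrightarrow 0. \tag{2}$$

This would be easy if $(x-\theta)(M(x)-\alpha)\ge c(x-\theta)^2$ held everywhere with some $c>0$. Each step would then remove a definite fraction of $b_n$, up to an error of order $a_n^2$. But no bounded $M$ satisfies such an inequality. Far from $\theta$, a step reduces the error on average by a definite *distance*, which may be an arbitrarily small fraction of the whole.

We therefore measure the excess of $x_n$ over a threshold, and let the threshold move by that distance at each step. Traced backward from time $n$ to a fixed time $m$, the threshold recedes to infinity as $n$ grows, and only the noise added after time $m$ remains. The argument uses no martingale theorem, maximal inequality, stopping time, or lemma on numerical recursions.

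Section 3 contains the whole proof and ends with a comparison with earlier ones. Sections 4 and 5 are applications of the method. The convergence theorems themselves are known; our contribution is the proof.

**3. Convergence theorems.** We make three assumptions. First,

$$\sum_1^\infty a_n=\infty,\qquad \sum_1^\infty a_n^2<\infty. \tag{3}$$

Second, for some constant $L>0$,

$$\int (y-\alpha)^2\,dH(y\mid x)\le L^2\qquad\text{for all }x. \tag{4}$$

Third, for every $\epsilon>0$ there is a $\delta>0$ such that

$$M(x)\ge\alpha+\delta\quad\text{for }x>\theta+\epsilon,\qquad M(x)\le\alpha-\delta\quad\text{for }x<\theta-\epsilon. \tag{5}$$

By translating $x$ and $y$ we may take $\theta=\alpha=0$. Fix $\epsilon$ and its $\delta$, write $t_+=\max(t,0)$, and put

$$g_n(r)=E\,(x_n-r)_+^2 .$$

By (1) and (4) each $x_n$ has a finite second moment. Thus $g_n(r)$ is finite and, for fixed $n$, tends to $0$ as $r\to\infty$.

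Let $r\ge\epsilon$ and $u=(x_n-r-\delta a_n)_+$. By (1),

$$x_{n+1}-r\le u-a_n(y_n-\delta).$$

Since $s\le t$ implies $s_+^2\le t^2$, and since $u$ is a function of $x_n$,

$$g_{n+1}(r)\le Eu^2-2a_nE[u\,(M(x_n)-\delta)]+a_n^2E(y_n-\delta)^2. \tag{6}$$

Wherever $u>0$ we have $x_n>\epsilon$ and hence $M(x_n)\ge\delta$. The middle term may therefore be dropped, and with $K=(L+\delta)^2$ we get

$$g_{n+1}(r)\le g_n(r+\delta a_n)+Ka_n^2\qquad(r\ge\epsilon). \tag{7}$$

Repeated use of (7) gives, for $m<n$,

$$g_n(\epsilon)\le g_m\Big(\epsilon+\delta\sum_{j=m}^{n-1}a_j\Big)+K\sum_{j=m}^{\infty}a_j^2. \tag{8}$$

By (3), the last term is as small as we please for large $m$, and with $m$ fixed the term before it tends to $0$ as $n\to\infty$. Hence $E(x_n-\epsilon)_+^2\to0$. The variables $-x_n,-y_n$ satisfy the same assumptions, with mean response $-M(-x)$, so also $E(-x_n-\epsilon)_+^2\to0$. Finally, $|x|\le\epsilon+(|x|-\epsilon)_+$ gives

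$$b_n\le 2\epsilon^2+2E(x_n-\epsilon)_+^2+2E(-x_n-\epsilon)_+^2, \tag{9}$$

so that $\limsup b_n\le2\epsilon^2$. As $\epsilon$ was arbitrary, we have

THEOREM 1. *Under* (3), (4), *and* (5), *the procedure* (1) *satisfies $b_n\to0$ for every $x_1$. In particular, $x_n\to\theta$ in probability.*

It remains to check that the original hypotheses are a special case. Robbins and Monro call $\{a_n\}$ *of type $1/n$* when

$$\sum_1^\infty a_n^2<\infty,\qquad \sum_{n=2}^\infty\frac{a_n}{a_1+\cdots+a_{n-1}}=\infty.$$

The terms of the second series are at most $a_n/a_1$, so (3) holds. They assume that at every level the response lies in a fixed interval $[-C,C]$ with probability one, which gives (4) with $L=C+|\alpha|$. In their first theorem they suppose that, for some $\delta>0$,

$$M(x)\ge\alpha+\delta\quad\text{for }x>\theta,\qquad M(x)\le\alpha-\delta\quad\text{for }x<\theta, \tag{10}$$

which implies (5). In their second and main theorem they suppose that

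$$M\text{ is nondecreasing},\qquad M(\theta)=\alpha,\qquad M'(\theta)>0. \tag{11}$$

Such an $M$ is constant on neither $[\theta-\epsilon,\theta]$ nor $[\theta,\theta+\epsilon]$, so (5) holds with

$$\delta=\min\{M(\theta+\epsilon)-\alpha,\ \alpha-M(\theta-\epsilon)\}>0. \tag{12}$$

Both of their theorems follow:

THEOREM 2 (Robbins and Monro). *Let the steps be of type $1/n$ and the responses uniformly bounded. If $M$ satisfies either* (10) *or* (11), *then $b_n\to0$ for every $x_1$.*

Robbins and Monro asked whether bounded means and variances could replace bounded responses. That condition is equivalent to (4), so Theorem 1 covers it. The answer has long been known: see J. Wolfowitz (*Ann. Math. Statist.* 23 (1952), 457–461) for convergence in probability, J. R. Blum (*ibid.* 25 (1954), 382–386) for almost sure convergence, and A. Dvoretzky (*Proc. Third Berkeley Symp.*, vol. I (1956), 39–55) for quadratic mean.

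The earlier proofs known to us meet the difficulty described in Section 2 in three ways.

(a) *Through a convergent series.* Robbins and Monro show that $\lim b_n$ exists and that $\sum a_nE[(x_n-\theta)(M(x_n)-\alpha)]$ converges. They then bound the range of $x_n$, bound $(M(x)-\alpha)/(x-\theta)$ below on that growing range, and compare series to find a subsequence along which $b_n\to0$. The general scheme of M. Neri, N. Pischke, and T. Powell (arXiv:2504.12922) likewise passes through a convergent series and a lower limit, and requires a modulus relating the drift to the error. Inequality (8) replaces all these stages by a direct bound valid for every $n$.

(b) *Through almost sure convergence.* C. Derman and J. Sacks (*Ann. Math. Statist.* 30 (1959), 601–606) use the almost sure convergence of a noise series, the Borel–Cantelli lemma, and a lemma on numerical sequences. Theirs is the proof of Dvoretzky's theorem that K. Vajjha, B. Trager, A. Shinnar, and V. Pestun (arXiv:2202.05959) judged shortest and chose to formalize. E. G. Gladyshev (*Theory Probab. Appl.* 10 (1965), 275–278) and Robbins and D. Siegmund (*Optimizing Methods in Statistics* (1971), 233–257) rely on supermartingale convergence. These methods give almost sure convergence, which we do not prove. But they rest on a theorem about convergence of sample paths, and need a further integrability argument to reach (2).

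(c) *Through a modified Lyapunov function.* S. Gadat and F. Panloup (arXiv:1709.03342) and M. Costa and Gadat (arXiv:2009.13174) recover a contraction by using faster-growing functions, Taylor estimates, and a numerical recursion. They obtain rates, under additional smoothness assumptions.

Several ingredients of our proof are borrowed. The expansion (6) is that of Robbins and Monro, applied to a different variable. The closest earlier work is Dvoretzky's. His hypothesis (14) below already expresses progress as a distance, and, as we recall his proof, it uses the squared excess over a fixed threshold. A distance truncated at fixed thresholds also appears in H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri (arXiv:2602.10580). Offsetting a process by its accumulated drift is familiar from F. G. Foster's recurrence criterion (*Ann. Math. Statist.* 24 (1953), 355–360). The step we have not found elsewhere is to put that offset into the threshold, as in (7), so that convergence follows by iteration alone.

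**4. Estimation of a quantile.** Let $F$ be a distribution function, let $0<\alpha<1$, and suppose that

$$F(\theta-\epsilon)<\alpha<F(\theta+\epsilon)\qquad\text{for all }\epsilon>0.$$

Let the response at level $x$ be $1$ with probability $F(x)$ and $0$ otherwise. Then $M=F$, condition (4) holds with $L=1$, and (5) holds with $\delta$ as in (12). For steps satisfying (3), Theorem 1 gives $b_n\to0$, whether or not $F$ is continuous at $\theta$.

The proof also gives an explicit bound. Since $\alpha\pm\delta$ lie in $[0,1]$, we have $|y_n-(\alpha\pm\delta)|\le1$, so $K$ may be replaced by $1$ in (8) and in its mirror image. Also $|x_m-\theta|\le|x_1-\theta|+\sum_{j<m}a_j$, and the first term on the right of (8) is zero once the threshold reaches this quantity. By (9), for $m<n$,

$$b_n\le2\epsilon^2+4\sum_{j=m}^\infty a_j^2\qquad\text{whenever}\qquad \delta\sum_{j=m}^{n-1}a_j\ge|x_1-\theta|+\sum_{j=1}^{m-1}a_j .$$

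We do not assert that this bound is sharp.

**5. A more general recursion.** The same device proves the quadratic-mean part of Dvoretzky's theorem, in its form with nonrandom coefficients. Let $\mathcal F_n$ be increasing $\sigma$-fields, and let $X_n$ and $T_n$ be real $\mathcal F_n$-measurable random variables with $EX_1^2<\infty$. Suppose that

$$X_{n+1}=T_n+W_n,\qquad E[W_n\mid\mathcal F_n]=0,\qquad \sum_1^\infty EW_n^2<\infty, \tag{13}$$

$$|T_n|\le\max\{\rho_n,\ (1+\beta_n)|X_n|-\gamma_n\}, \tag{14}$$

where $\rho_n,\beta_n,\gamma_n$ are nonnegative constants such that

$$\rho_n\to0,\qquad \sum_1^\infty\beta_n<\infty,\qquad \sum_1^\infty\gamma_n=\infty. \tag{15}$$

By induction, all $X_n$ and $T_n$ have finite second moments. Put $h_n(r)=E(|X_n|-r)_+^2$. For fixed $n$ this decreases to $0$ as $r\to\infty$.

For $r\ge\rho_n$ let $p$ be the point of $[-r,r]$ nearest to $T_n$. Then

$$(|X_{n+1}|-r)_+\le|T_n-p+W_n|,$$

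while by (14)

$$|T_n-p|=(|T_n|-r)_+\le\big((1+\beta_n)|X_n|-\gamma_n-r\big)_+ .$$

Since $T_n-p$ is $\mathcal F_n$-measurable, it is orthogonal to $W_n$. We obtain the analogue of (7),

$$h_{n+1}(r)\le(1+\beta_n)^2\,h_n\Big(\frac{r+\gamma_n}{1+\beta_n}\Big)+EW_n^2\qquad(r\ge\rho_n). \tag{16}$$

Let $B=\prod_1^\infty(1+\beta_j)<\infty$. Fix $\epsilon>0$, and take $m$ so large that $\rho_j\le\epsilon/B$ for all $j\ge m$. For $n>m$ set $r_n=\epsilon$ and $r_j=(r_{j+1}+\gamma_j)/(1+\beta_j)$ for $j=n-1,\dots,m$. Backward induction shows that

$$r_j\ge\frac{\epsilon+\gamma_j+\cdots+\gamma_{n-1}}{(1+\beta_j)\cdots(1+\beta_{n-1})}\ge\frac{\epsilon}{B}.$$

Thus (16) applies at each index $j=m,\dots,n-1$ with $r=r_{j+1}$, and

$$h_n(\epsilon)\le B^2\,h_m\Big(\frac1B\sum_{j=m}^{n-1}\gamma_j\Big)+B^2\sum_{j=m}^\infty EW_j^2 .$$

Letting first $n$ and then $m$ tend to infinity, we find $h_n(\epsilon)\to0$. Since $EX_n^2\le2\epsilon^2+2h_n(\epsilon)$ for every $\epsilon>0$, we arrive at

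THEOREM 3 (Dvoretzky). *If $EX_1^2<\infty$ and* (13), (14), *and* (15) *hold, then $EX_n^2\to0$.*
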